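# Quasidifferential descent for a differential inclusion may have no limit points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns Fominyh's method for boundary value problems for differential inclusions on a surface. The method applies steepest descent to a residual functional. Its "weak" convergence theorem says that the rate of steepest descent $\Psi_k$ tends to zero. We show that this cannot be strengthened to convergence of a subsequence, even when the support functions are maxima of affine functions and the function defining the surface is semialgebraic.

For a planar problem without solutions, the functional has no stationary point, and no initial approximation gives a convergent subsequence. For a three-dimensional problem, the unique solution is the only stationary point. Nevertheless, with steps at most one, no subsequence converges for initial approximations in an open dense subset of an $L^2$-neighbourhood of that solution. A scalar example shows that, for a small step bound, the estimate $\sum\Psi_k^2<\infty$ is the best possible. In the planar problem, $\varepsilon$-stationary points of bounded norm need at least of order $\varepsilon^{-1/4}$ switchings.

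## 1. Introduction

In [1], [2] a trajectory of a differential inclusion is sought which meets boundary conditions and lies on a given surface. The trajectory $x$ and its derivative $z$ are treated as independent variables, and all the requirements are collected in one functional $I(x,z)$. Its direction of steepest descent can then be computed separately at each time moment. For support functions built from maxima, it is proved under several assumptions that the rate of steepest descent tends to zero along the iterations [1, Theorem 6.2]. Since the method is meant to find stationary points, one would like to conclude that the iterates approach one.

For a semialgebraic function in finite dimensions this conclusion is correct. A bounded steepest descent sequence with sufficient decrease and bounded steps has finite length, by the Kurdyka–Łojasiewicz argument [3], [4], [5]. In function spaces several obstacles are known, mostly for continuous time.

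- Baillon [6] constructed a convex gradient flow which converges to a minimizer weakly but not strongly.
- Ball, Holmes, James, Pego and Swart [7] found a nonlocal model whose generic solutions develop ever finer oscillations. For related local models the dynamics prevents this [7], [8].
- Park and Pego [9] found nonconvergent bounded solutions of a nonlocal gradient flow with a piecewise linear or cubic nonlinearity, for specially built initial data.

All these systems have equilibria. We construct a functional of the class considered in [1] which has none, although its data are semialgebraic and its level sets are bounded (Theorem 5.3). The method then has no limit points, for every initial approximation and every step bound.

The boundary value problem in that example has no solution, whereas [1] assumes that one exists. We therefore give a second example, in which the solution exists, is unique, and is the only stationary point (Theorem 5.5). With the step bound used in the computations of [1], the method has no limit points for an open dense set of initial approximations near the solution. With unrestricted line search the same holds for an explicit infinite-dimensional family (Theorem 6.3).

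We also determine what can be said about the rate. The usual descent estimate gives $\sum\Psi_k^2<\infty$. For a small step bound, one fixed scalar problem shows that no better estimate holds (Theorem 6.4). Finally, Theorem 7.1 gives a lower bound on the oscillation of almost stationary points in the planar example, whichever method produces them.

That oscillation can prevent a minimum from being attained is the classical observation of Bolza and Young [10]. The new point is to remove the stationary points as well. A kink in the support function, together with an exponentially growing multiplier, forces a stationary point to oscillate either with full amplitude or not at all. The endpoint condition asks for an intermediate amplitude.

The results concern the undiscretized method with exactly active functions. All the examples use a nonlinear function to define the surface.

## 2. Basic definitions and notations

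The time interval is $[0,1]$, and integrals without limits are taken over it. We write $\|\cdot\|$ for $L^2$ norms and $|S|$ for the measure of a set $S$. Relations between measurable functions hold almost everywhere.

We work in $H=L^2_n[0,1]\times L^2_n[0,1]$, the completion of the space $C_n[0,1]\times P_n[0,1]$ of [1]. A *limit point* of a sequence is the limit in norm of a subsequence. A sequence without limit points in $H$ has none in any subspace.

A functional $I$ is *superdifferentiable* at $\xi$ if its directional derivative has the form
$$I'(\xi;g)=\min_{w\in\overline\partial I(\xi)}\langle w,g\rangle$$
with a convex weakly compact set $\overline\partial I(\xi)\subset H$. The *rate of steepest descent* is then
$$\Psi(\xi)=\min_{\|g\|=1}I'(\xi;g)=-\max_{w\in\overline\partial I(\xi)}\|w\|.$$
The point $\xi$ is *stationary* if $\Psi(\xi)=0$.

We use one fact from real analysis: if an absolutely continuous function vanishes on a measurable set, then its derivative vanishes almost everywhere on that set.

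## 3. Statement of the problem and reduction to a variational one

Consider the problem
$$\dot x_i\in F_i(x),\quad i=\overline{1,n},\qquad e(x)=0,\qquad x(0)=0,\qquad x_j(1)=c_j,\quad j\in J. \tag{3.1}$$
Two assumptions are made throughout.

1. $F_i(x)=\operatorname{co}\{f_{ij}(x)\}_j$ for finitely many affine functions $f_{ij}$, called *pieces*. Thus the support function of $F_i(x)$ is $\max_j f_{ij}(x)\psi_i$.
2. The function $e$ is continuously differentiable, and $E=\frac12|e|^2$ has a globally Lipschitz gradient.

A sum of sets as in assumption 1 is again of this form, its pieces being the sums of pieces.

For $\xi=(x,z)\in H$ put $y(t)=\int_0^tz$. Let $p_i(t)$ be the difference between $z_i(t)$ and the nearest point of $F_i(x(t))$. It is a Lipschitz function of $(x(t),z(t))$. The functional of [1] is
$$I(x,z)=\frac12\|p\|^2+\frac12\sum_{j\in J}(y_j(1)-c_j)^2+\int E(x)+\frac12\|x-y\|^2. \tag{3.2}$$
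It is continuous on $H$. It vanishes exactly when $x$ solves (3.1) and $z=\dot x$.

**Lemma 3.1.** *Every level set $\{I\le a\}$ is bounded in $H$.*

*Proof.* On this set $\|p\|$ and $\|x-y\|$ are bounded, and
$$|\dot y|=|z|\le|p|+C(1+|x-y|+|y|).$$
Gronwall's inequality bounds $y$ uniformly. This in turn bounds $\|x\|$ and $\|z\|$. ∎

## 4. Minimum conditions of the functional $I(x,z)$

Call the piece $f_{ij}$ *active* at time $t$ if $p_if_{ij}(x)=\max_l p_if_{il}(x)$ at that time. If $p_i\ne0$, this says that $f_{ij}(x)$ is the end of $F_i(x)$ nearest to $z_i$. If $p_i=0$, all pieces are active.

The derivative of $\frac12p_i^2$ in the direction $(g^x,g^z)$ is the minimum of $p_i(g_i^z-\langle\nabla f_{ij},g^x\rangle)$ over the active pieces. Put
$$P(t)=\pi+\int_t^1(x-y),\qquad \pi_j=c_j-y_j(1)\ \ (j\in J),\qquad \pi_j=0\ \ (j\notin J).$$
By dominated convergence, $I$ is superdifferentiable, and $\overline\partial I(\xi)$ consists of the functions
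$$w=(w^x,w^z)=\Big(x-y+\nabla E(x)-\sum_ip_ia_i,\ \ p-P\Big). \tag{4.1}$$
Here $a_i(t)$ is a measurable convex combination of the gradients of the active pieces of $F_i$. These are the formulas of [1, Section 4], with the smooth terms included in the superdifferential. The necessary minimum condition of [1] is $\Psi(\xi)=0$.

Stationarity need not survive passage to the limit, so we use a weaker condition. Call $\xi$ *critical* if $p$ is absolutely continuous and, for some measurable choice of active pieces $f_{i,j_i(t)}$,
$$\dot p=y-x,\qquad p(1)=\pi,\qquad x-y+\nabla E(x)=\sum_ip_i\nabla f_{i,j_i(t)}. \tag{4.2}$$
Equivalently, some element (4.1) formed from single pieces, without convex combinations, is zero. Every stationary point is critical.

**Lemma 4.1.** *If $\xi_{(k)}\to\xi$ in $H$ and $\Psi(\xi_{(k)})\to0$, then $\xi$ is critical.*

*Proof.* Take $w_{(k)}\in\overline\partial I(\xi_{(k)})$ formed from single pieces. Then $\|w_{(k)}\|\le|\Psi(\xi_{(k)})|\to0$. The functions $y_{(k)}$ and $P_{(k)}$ converge uniformly. Along a subsequence, $\xi_{(k)}$, $p_{(k)}$ and $w_{(k)}$ converge almost everywhere.

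At a time $t$ of convergence, one of the finitely many choices of pieces occurs infinitely often. Activity is a closed condition, so this choice is active for $\xi$ at $t$, and it makes (4.1) vanish at $t$. Taking at each time the first choice with these two properties gives a measurable selection. ∎

**Lemma 4.2.** *There is $L>0$ such that for all $\xi,g\in H$ and $w\in\overline\partial I(\xi)$,*
$$I(\xi+g)\le I(\xi)+\langle w,g\rangle+\tfrac L2\|g\|^2 .$$

*Proof.* Choose measurably a convex combination $f_i(t,\cdot)$ of the pieces with $f_i(t,x(t))=z_i(t)-p_i(t)$. Where $p_i(t)\neq0$, take the combination whose gradient is $a_i(t)$.

Replace $p_i$ in (3.2) by $z_i-f_i(t,x)$. The resulting functional $\hat I$ satisfies $\hat I\ge I$ on $H$, $\hat I(\xi)=I(\xi)$ and $\nabla\hat I(\xi)=w$. It is the sum of $\int E(x)$ and a quadratic functional whose coefficients are bounded independently of the choices made. Hence $\nabla\hat I$ has a Lipschitz constant $L$ independent of these choices, and the inequality follows. ∎

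## 5. Problems with no stationary points other than solutions

Both examples of this section contain the relations
$$\dot x_1=-2x_1,\qquad \dot x_2\in-2x_2+[-|x_1|,|x_1|]+D,\qquad x_2(1)=c, \tag{5.1}$$
with $J=\{2\}$. The segment $D$ does not depend on $x_1,x_2$. Terms such as $[-|x_1|,|x_1|]$ occur in the sliding mode and pendulum models of [1, Section 5].

In both examples $E$ does not depend on $x_2$, and
$$N(x):=x_1+\frac{\partial E}{\partial x_1}(x)\quad\text{satisfies}\quad x_1N(x)\ge0. \tag{5.2}$$
Introduce the notation
$$\rho(t)=\exp(2t-2),\qquad A=1+5\int\rho^2,\qquad \mu=c-y_2(1),\qquad b=z_2-p_2+2x_2 .$$
We have $2/15<\rho\le1$ and $0.43<\int\rho<1/2$. The value $b(t)$ lies in $[-|x_1|,|x_1|]+D$. It is the right end of this segment if $p_2(t)>0$ and the left end if $p_2(t)<0$.

**Lemma 5.1.** *At a critical point of such a problem,*
$$p_2=\mu\rho,\qquad c=A\mu+\int\rho b. \tag{5.3}$$
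*If $\mu=0$, then $x_1=z_1=0$. If $\mu\ne0$, then $N(x(t))\ne0$ for almost all $t$.*

*Proof.* The second coordinate of (4.2) gives $x_2-y_2=-2p_2$. Hence $\dot p_2=2p_2$ and $p_2=\mu\rho$. Moreover $\dot y_2=b+5p_2-2y_2$, that is,
$$\frac{d}{dt}(\rho y_2)=\rho b+5\mu\rho^2. \tag{5.4}$$
Integration gives (5.3).

Put $q=y_1-2p_1$. Since $\dot y_1=-2x_1+p_1$ and $\dot p_1=y_1-x_1$, we have $\dot q=p_1-2y_1$. Using also $y_1(0)=p_1(1)=0$, we obtain
$$\ddot q=q+3x_1,\qquad \dot q(0)=-\tfrac12q(0),\qquad \dot q(1)=-2q(1). \tag{5.5}$$
The first coordinate of (4.2) reads
$$N=q+s|\mu|\rho, \tag{5.6}$$
where $s(t)\in\{-1,1\}$ and $sx_1=|x_1|$.

Multiply (5.5) by $q$ and integrate by parts:
$$\|q\|^2+\|\dot q\|^2+3\int qx_1=\tfrac12q(0)^2-2q(1)^2\le-\int q\dot q\le\tfrac12\big(\|q\|^2+\|\dot q\|^2\big).$$
Therefore
$$\|q\|^2+\|\dot q\|^2\le-6\int qx_1. \tag{5.7}$$

Let $\mu=0$. Then $q=N$, and (5.2), (5.7) give $q=0$. By (5.5), $x_1=0$. The equalities $q=\dot q=0$ give $y_1=0$, so $z_1=0$.

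Let $\mu\neq0$. Put $g_\pm=\pm q+|\mu|\rho$ and $S_\pm=\{t: N=0,\ s=\pm1\}$. By (5.6), $g_\pm$ vanishes on $S_\pm$. Applying the fact from Section 2 twice, we get $\ddot g_\pm=0$ almost everywhere on $S_\pm$. But on this set (5.5) and $\ddot\rho=4\rho$ give
$$\ddot g_\pm=g_\pm+3|x_1|+3|\mu|\rho>0 .$$
Hence $|S_+|=|S_-|=0$. ∎

**Example 5.2.** Let $n=2$. In (5.1) take $D=\{0\}$ and $c=1/4$. Let $e$ be the function $2-|x_1|$ with its corner rounded by a circular arc:
$$e(x)=\sqrt{2-x_1^2}\quad(|x_1|\le1),\qquad e(x)=2-|x_1|\quad(|x_1|\ge1).$$
It is continuously differentiable and semialgebraic, and
$$N(x)=2\operatorname{sgn}(x_1)\max\{|x_1|-1,0\}.$$
Thus assumption 2 and condition (5.2) hold.

**Theorem 5.3.** *In Example 5.2 the functional $I$ has no critical points in $H$. In particular, it has no stationary points.*

*Proof.* Apply Lemma 5.1. If $\mu=0$, then $b=0$, and (5.3) gives $c=0$. If $\mu<0$, then $b=-|x_1|$, and (5.3) gives $c<0$. If $\mu>0$, then $b=|x_1|>1$ almost everywhere, and (5.3) gives $c>\int\rho>0.43$. Each case contradicts $c=1/4$. ∎

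To obtain a solvable problem, we add a coordinate which switches this mechanism on only away from the solution.

**Example 5.4.** Let $n=3$, $x(0)=0$, $x_2(1)=0$ and
$$\dot x_1=-2x_1,\qquad \dot x_2\in-2x_2+[-|x_1|,|x_1|]+\operatorname{co}\{-\tfrac12x_3,-\tfrac12,-4\},\qquad \dot x_3=0 .$$
The surface is defined through the following functions of one variable.

- The function $u$ is continuous. It equals $30r$ for $r\le2$ and for $r\ge7$, equals $r-4$ on $[3,6]$, and is affine on $[2,3]$ and on $[6,7]$. Put $U(r)=\int_0^ru$.
- The function $\eta$ equals $0$ for $r\le1$, equals $3(r-1)^2-2(r-1)^3$ on $[1,2]$, and equals $1$ for $r\ge2$.
- The function $\Phi$ equals $1-r^2/2$ for $|r|\le1$ and $\frac12\max\{2-|r|,0\}^2$ for $|r|\ge1$.

Put
$$E(x)=U(x_3)-\tfrac12x_3^2+\eta(x_3)\Phi(x_1),\qquad e(x)=\operatorname{sgn}(x_3)\sqrt{2E(x)} .$$

The function $U(r)-r^2/2$ equals $29r^2/2$ for $r\le2$. It exceeds $30$ on $[2,7]$, because $U(2)=60$ and $u\ge-1$ there, and it increases for $r\ge7$. So $E>0$ whenever $x_3\ne0$, and $e(x)=\sqrt{29}\,x_3$ for $x_3\le1$. Hence $e$ is continuously differentiable and semialgebraic, and the surface is the plane $x_3=0$. The gradient of $E$ is globally Lipschitz.

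Here $N=x_1+\eta(x_3)\Phi'(x_1)$. Since $|\Phi'(r)|\le|r|$, condition (5.2) holds. Also
$$N(x)=0\quad\text{if } x_3\ge2 \text{ and } |x_1|\le1. \tag{5.8}$$
The function $x=0$ solves the problem.

**Theorem 5.5.** *In Example 5.4 the only critical point of $I$ in $H$ is $\xi=0$. In particular, the solution is unique and is the only stationary point.*

*Proof.* Let $\xi$ be critical. By (5.3),
$$A\mu+\int\rho b=0. \tag{5.9}$$
The right end of $D$ is $d=\frac12\max\{-x_3,-1\}$. If $\mu<0$, then $b\le-4$, which contradicts (5.9). If $\mu>0$, then $b=|x_1|+d\ge-1/2$. Hence $0\le\mu\le1/4$.

The third coordinate of (4.2), with $p_3=z_3$, gives
$$\ddot y_3=y_3-x_3,\qquad y_3(0)=\dot y_3(1)=0,$$
$$u(x_3)+\eta'(x_3)\Phi(x_1)=\theta,\qquad\text{where } |\theta-y_3|\le\mu/2. \tag{5.10}$$
The first line implies
$$\|y_3\|_\infty^2\le\|\dot y_3\|^2+\|y_3\|^2=\int x_3y_3,$$
so $\|y_3\|_\infty\le\int|x_3|$.

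Put $\Theta=\|\theta\|_\infty/30$, $\Omega=\{t:1\le x_3(t)\le7\}$ and $m=|\Omega|$. Outside $\Omega$, equation (5.10) reads $30x_3=\theta$, so $|x_3|\le\Theta$ there. Therefore $30\Theta\le\Theta+7m+\mu/2$, which gives
$$\Theta\le\frac{m+\mu}{4}<1. \tag{5.11}$$
For $1\le x_3\le2$ the left side of (5.10) is at least $30$, whereas $|\theta|<30$. Hence $x_3>2$ almost everywhere on $\Omega$. Note also that $d=-1/2$ on $\Omega$ and $|d|\le\Theta/2$ outside $\Omega$.

Suppose that $\mu>0$. By Lemma 5.1 and (5.8), $|x_1|>1$ on $\Omega$. So $b\ge1/2$ on $\Omega$ and $b\ge-\Theta/2$ outside it.

Suppose that $\mu=0$. Then $x_1=0$ and $b\le d$. So $b\le-1/2$ on $\Omega$ and $b\le\Theta/2$ outside it.

In either case, (5.9), the bounds on $\rho$ and (5.11) give
$$\mu+\frac m{15}\le\frac\Theta4\le\frac{m+\mu}{16}.$$
Thus $\mu=m=\Theta=0$. It follows that $x_3=z_3=0$, and $x_1=z_1=0$ by Lemma 5.1. Now $b\le d=0$, so (5.9) gives $b=0$. By (5.4), $y_2=0$. Hence $z_2=0$ and $x_2=y_2-2p_2=0$. ∎

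## 6. The quasidifferential descent method

Fix a step bound $\overline\gamma\in(0,\infty]$ and a point $\xi_{(1)}\in H$. For our class of problems the method of [1, Section 6] is
$$\xi_{(k+1)}=\xi_{(k)}-\gamma_{(k)}w_{(k)} .$$
Here $w_{(k)}$ is an element of $\overline\partial I(\xi_{(k)})$ of largest norm, and $\gamma_{(k)}$ minimizes $I(\xi_{(k)}-\gamma w_{(k)})$ over real $\gamma$ with $0\le\gamma\le\overline\gamma$. A minimizer exists by Lemma 3.1. Ties may be resolved arbitrarily. At a stationary point the method stops, and we continue the sequence as a constant one.

In [1] the method is defined with $\overline\gamma=\infty$ and is run with $\overline\gamma=1$. Write $\Psi_k=\Psi(\xi_{(k)})$. The following is the standard descent estimate.

**Theorem 6.1.** *The sequence $\xi_{(k)}$ is bounded, $\sum_k\Psi_k^2<\infty$, and every limit point is critical.*

*Proof.* Lemma 4.2 with the trial step $\gamma_0=\min\{\overline\gamma,1/L\}$ gives
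$$I(\xi_{(k+1)})\le I(\xi_{(k)})-\tfrac12\gamma_0\Psi_k^2 .$$
Sum over $k$, and apply Lemmas 3.1 and 4.1. ∎

**Remark 6.2.** Besides the standing assumption of solvability, [1, Theorem 6.2] has three hypotheses.

The first is boundedness of the level sets, which is Lemma 3.1. The second is a common Lipschitz constant for the gradients of the functionals obtained by fixing the pieces. This was checked in the proof of Lemma 4.2.

The third requires the active functions to change only finitely often on $[0,1]$ at each iteration. In Examples 5.2 and 5.4 it holds whenever $\xi_{(1)}$ is piecewise polynomial and ties between pieces are resolved in a fixed order. Indeed, $\nabla E$ and $p$ are piecewise polynomial in $(x,z)$, and every choice is decided by the signs of finitely many piecewise polynomial functions of $t$. By induction, all iterates and directions are piecewise polynomial.

For Example 5.4 define
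$$\mathcal O=\big\{\xi\in H:\ I(\xi)<\tfrac12,\ \ |\{t:3<x_3(t)<6\}|>0\big\}.$$

**Theorem 6.3.** *The set $\mathcal O$ is open and dense in the neighbourhood $\{I<1/2\}$ of the solution of Example 5.4. Consider any of the following cases.*

(a) *Example 5.2, with any $\overline\gamma\in(0,\infty]$ and any $\xi_{(1)}\in H$.*

(b) *Example 5.4, with $\overline\gamma\le1$ and any $\xi_{(1)}\in\mathcal O$.*

(c) *Example 5.4, with any $\overline\gamma\in(0,\infty]$ and any $\xi_{(1)}$ such that $x_3=4+4t-2t^2$ and $z_3=4-4t$.*

*Then the sequence $\xi_{(k)}$ is bounded and $\Psi_k\to0$, but no subsequence converges in $H$, and no weak limit of a subsequence is stationary. If $\overline\gamma<\infty$, then $\sum_k|\Psi_k|=\infty$. In cases* (b) *and* (c), $\inf_kI(\xi_{(k)})>0=\min I$.

*Proof.* Let $\xi\in\mathcal O$. For some $\alpha>0$ we have $3+\alpha\le x_3\le6-\alpha$ on a set of measure $m>0$. Every function at distance less than $\alpha\sqrt m$ from $x_3$ takes values in $(3,6)$ on a set of positive measure. Since $I$ is continuous, $\mathcal O$ is open. It is dense in $\{I<1/2\}$, because $x_3$ may be changed to $4$ on an arbitrarily short interval.

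Boundedness and $\Psi_k\to0$ come from Theorem 6.1. In case (a), the assertions about limits follow from Theorems 5.3 and 6.1.

Consider Example 5.4 at a time when $3\le x_3\le6$. Then $-x_3/2$ lies strictly between $-4$ and $-1/2$. So a piece containing $x_3$ is active only if $p_2=0$. Also $\eta'(x_3)=0$. Hence every element (4.1) satisfies, at this time,
$$w_3^x=x_3-4-y_3. \tag{6.1}$$

In case (b), all iterates satisfy $\|y_3\|_\infty\le\|z_3\|\le\sqrt{2I}\le1$. By (6.1), a step replaces a value $x_3\in[3,6]$ by
$$(1-\gamma)x_3+\gamma(4+y_3),\qquad 0\le\gamma\le1,$$
which again lies in $[3,6]$.

In case (c), $4\le x_3\le6$ and $x_3-y_3=4$ on the whole interval. Thus $w_3^x=0$ and $w_3^z=z_3-4(1-t)=0$. So $x_3$ and $z_3$ never change.

In both cases there is a fixed set $\Omega_0$ of positive measure on which $3\le x_3\le6$ for all iterates. This convex closed condition passes to weak limits, so no such limit is zero. By Theorem 5.5 none is critical, and by Theorem 6.1 there is no limit point. Moreover, $I(\xi_{(k)})\ge\int_{\Omega_0}E\ge30|\Omega_0|$.

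Finally, $\|\xi_{(k+1)}-\xi_{(k)}\|\le\overline\gamma|\Psi_k|$. If $\overline\gamma$ and $\sum|\Psi_k|$ were both finite, the sequence would converge. ∎

Each of the three cases contains polynomial initial approximations. By Remark 6.2, cases (b) and (c) therefore occur under all the hypotheses of [1, Theorem 6.2], solvability included.

We turn to the rate. Keep only the third coordinate of Example 5.4, that is, consider the solvable scalar problem
$$\dot x=0,\qquad x(0)=0,\qquad e(x)=\operatorname{sgn}(x)\sqrt{2U(x)-x^2}=0,\qquad J=\varnothing. \tag{6.2}$$
The proof below lets small portions of $x$ wait near an unstable equilibrium and leave it one after another. Delays of this kind are also used in [9].

**Theorem 6.4.** *Let $\overline\gamma\le1/210$. For every positive sequence $(\varepsilon_k)$ with $\sum\varepsilon_k^2\le1$, problem (6.2) has a continuous initial approximation with $I(\xi_{(1)})\le1/32$ such that*
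$$|\Psi_k|\ge\frac{\varepsilon_k}{200}\qquad\text{for all }k\ge1 .$$

*Proof.* Here $I$ is differentiable, and the $x$-component of its gradient is $u(x)-y$. The slopes of $u$ are $30$, $-61$, $1$ and $208$, so $\nabla I$ is Lipschitz with constant $210$. At a nonstationary point, $I$ therefore decreases strictly along the whole admissible part of the ray. The method becomes
$$\xi_{(k+1)}=\xi_{(k)}-\overline\gamma\,\nabla I(\xi_{(k)}).$$

Put
$$\lambda=1+61\overline\gamma\in(1,2),\qquad \tau=10^{-4},\qquad t_k=\tau\sum_{j\ge k}\varepsilon_j^2 .$$
Let $v$ be a continuous increasing function on $[0,t_1]$ with $v(0)=0$ and $v(t_k)=\lambda^{2-k}$. Then $1\le\lambda^{k-1}v\le2$ on $[t_{k+1},t_k]$.

Let $\mathcal K$ be the set of sequences $Y=(Y_k)_{k\ge1}$ of absolutely continuous functions with $Y_k(0)=0$ and $\|\dot Y_k\|\le1/4$. It is convex and compact in the product of countably many copies of $C[0,1]$. For $Y\in\mathcal K$ put
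$$r_k=(\lambda-1)\sum_{j\ge0}\lambda^{-j-1}Y_{k+j}.$$
Then $|r_k|\le1/4$ and $r_{k+1}=\lambda r_k-(\lambda-1)Y_k$.

On $[2,3]$ the function $u$ coincides with $\ell(x)=60-61(x-2)$, which maps this segment onto $[-1,60]$. Define $x_{(1)}$ on $[0,t_1]$ by $\ell(x_{(1)})=r_1+v$. Continue it linearly to zero on $[t_1,t_1+\tau]$ and by zero afterwards. Put $z_{(1)}=0$. Since $U\le120$ on $[0,3]$,
$$I(\xi_{(1)})=\int U(x_{(1)})\le240\tau<\tfrac1{32}.$$

Run the method from this point. All iterates satisfy $\|z_{(k)}\|\le\sqrt{2I}\le1/4$. Thus $Y\mapsto(y_{(k)})_{k\ge1}$ maps $\mathcal K$ into itself. This map is continuous, because the series for $r_1$ converges uniformly on $\mathcal K$ and each step is Lipschitz. By the Schauder–Tychonoff theorem it has a fixed point. We use the corresponding initial approximation.

If $x_{(j)}(t)\in[2,3]$, the next iterate satisfies
$$\ell(x_{(j+1)}(t))=\lambda\ell(x_{(j)}(t))-(\lambda-1)Y_j(t).$$
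Let $t\in[t_{k+1},t_k]$. Induction on $j\le k$ gives
$$\ell(x_{(j)}(t))=r_j(t)+\lambda^{j-1}v(t)\in[-\tfrac14,\tfrac94],$$
and in particular $x_{(j)}(t)\in[2,3]$. For $j=k$ we obtain $u(x_{(k)})-y_{(k)}\ge1/2$ on an interval of length $\tau\varepsilon_k^2$. Hence $|\Psi_k|\ge\frac12\sqrt\tau\,\varepsilon_k=\varepsilon_k/200$. ∎

In particular, the bound $\min_{j\le k}|\Psi_j|=o(k^{-1/2})$, which follows from Theorem 6.1, cannot be replaced by $O(k^{-\alpha})$ with any $\alpha>1/2$, even for this one problem.

## 7. A lower bound on the number of switchings

We return to Example 5.2. There the active piece is determined by the signs of $x_1$ and $p_2$. The next result is a quantitative form of Theorem 5.3 and does not refer to any method.

**Theorem 7.1.** *For every $R>0$ there is $c_R>0$ with the following property in Example 5.2. Suppose that $\|\xi\|\le R$ and that $[0,1]$ is divided into $M$ intervals, on each of which $x_1\ge0$ or $x_1\le0$. Then*
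$$|\Psi(\xi)|\ge c_RM^{-4}.$$

*Proof.* Put $\varepsilon=|\Psi(\xi)|$, which is positive by Theorem 5.3. Suppose that $\varepsilon\le\delta M^{-4}$ with $\delta\le1$. We obtain a contradiction for small $\delta$. Constants $C$ depend only on $R$. The symbol $O(\varepsilon)$ denotes a number or a function of $L^2$ norm at most $C\varepsilon$.

Let $s=\pm1$ be constant on each of the $M$ intervals, with $sx_1=|x_1|$. Take the element $w$ of (4.1) for which the first coordinate of $p_2a_2$ is $s|p_2|$. Then $\|w\|\le\varepsilon$.

We repeat the computation of Lemma 5.1 with this error. We have $x_2-y_2=-2p_2+O(\varepsilon)$ and $p_2=P_2+O(\varepsilon)$. So $\dot P_2=2P_2+O(\varepsilon)$, and
$$p_2=\mu\rho+O(\varepsilon),\qquad \tfrac14=A\mu+\int\rho b+O(\varepsilon). \tag{7.1}$$
Put $q=y_1-2P_1-\int_0^tw_1^z$. Then $\dot q=P_1-2y_1$, and
$$\ddot q=q+3x_1+O(\varepsilon),\qquad N=q+s|\mu|\rho+O(\varepsilon). \tag{7.2}$$
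The boundary conditions in (5.5) hold up to $O(\varepsilon)$. The quantities $|\mu|$, $\|q\|_\infty$ and $\|\ddot q\|$ are at most $C$.

*The multiplier $\mu$ is not too small.* Put $\nu=\sqrt{|\mu|+\varepsilon}$. The derivation of (5.7), together with (5.2) and (7.2), gives
$$\|q\|^2+\|\dot q\|^2\le-6\int qx_1+C\varepsilon\le C\nu^2 .$$
Let $Z$ be the set of ends of the $M$ intervals, and put $\tilde s(t)=s(t)\min\{1,\operatorname{dist}(t,Z)/\nu\}$. This function is Lipschitz and vanishes at $0$ and $1$. It satisfies $\|s-\tilde s\|^2\le2M\nu$ and $\|\dot{\tilde s}\|^2\le2M/\nu$. By (7.2),
$$3\int|x_1|=\int(s-\tilde s)\ddot q-\int\dot{\tilde s}\,\dot q-\int sq+O(\varepsilon)\le C\sqrt{M\nu}.$$
Since $|b|\le|x_1|$, relation (7.1) now gives $1/4\le C\sqrt{M\nu}$. Thus $|\mu|+\varepsilon\ge M^{-2}/C$. For small $\delta$ it follows that $\mu\neq0$ and
$$\varepsilon/|\mu|\le C\delta M^{-2}. \tag{7.3}$$

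*The set $S=\{t:|x_1(t)|\le1\}$ is large.* By (7.1), (7.3) and Chebyshev's inequality, $p_2\mu>0$ outside a set of measure at most $C\delta^2$. Where $p_2\mu>0$, we have $b=|x_1|\operatorname{sgn}\mu$. So (7.1) and the Cauchy–Schwarz inequality give $\int\rho|x_1|\le1/4+C\delta$. Hence, for small $\delta$,
$$|S|\ge\int_S\rho\ge0.43-\tfrac14-C\delta\ge\tfrac16 .$$

*The set $S$ cannot be that large.* Put $g=sq+|\mu|\rho$. By (7.2), $g=|N|+O(\varepsilon)$, and inside the $M$ intervals
$$\ddot g=|N|+3|x_1|+3|\mu|\rho+h,\qquad\|h\|\le C\varepsilon .$$
Put $\tilde g(t)=g(t)-\int_0^t(t-t')h(t')\,dt'$. Then $\tilde g=|N|+O(\varepsilon)$, and $\ddot{\tilde g}\ge|\mu|/3$ on each interval. Since $N=0$ on $S$, Chebyshev's inequality gives $|\tilde g|\le C\varepsilon$ on a set of measure at least $1/12$.

On the other hand, if $\ddot f\ge\alpha>0$ on an interval, then $|f|\le\beta$ on a subset of measure at most $6\sqrt{\beta/\alpha}$. Indeed, $|\dot f|\le\sqrt{\alpha\beta}$ only on a subinterval of length at most $2\sqrt{\beta/\alpha}$. On either side of it, $f$ is monotone and stays in $[-\beta,\beta]$ for a time at most $2\sqrt{\beta/\alpha}$.

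Applying this on each of the $M$ intervals and using (7.3), we get
$$\tfrac1{12}\le CM\sqrt{\varepsilon/|\mu|}\le C\sqrt\delta .$$
This is false for small $\delta$. ∎

Let $M_k\le\infty$ be the least number of such intervals for the $k$-th iterate. Theorems 6.1 and 7.1 give $\sum_kM_k^{-8}<\infty$. So in Example 5.2 the number of sign changes of $x_1$ tends to infinity along the method, even when the initial approximation is constant.

**Problem 7.2.** Examples 5.2 and 5.4 rely on the function $x_1^2+e(x)^2$ being constant along a segment. This is impossible when $e$ is affine or polynomial. Must the method have a limit point when both the pieces and $e$ are affine?

## References

[1] A. Fominyh, Method for finding solution to "quasidifferentiable" differential inclusion. arXiv:2406.15384 (2024).

[2] A. Fominyh, A method for finding a solution to the nonsmooth differential inclusion of a special structure. arXiv:2305.01781 (2023).

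[3] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005) 531–547.

[4] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18 (2007) 556–572.

[5] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137 (2013) 91–129.

[6] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* 28 (1978) 369–376.

[7] J. M. Ball, P. J. Holmes, R. D. James, R. L. Pego and P. J. Swart, On the dynamics of fine structure. *J. Nonlinear Sci.* 1 (1991) 17–70.

[8] G. Friesecke and J. B. McLeod, Dynamics as a mechanism preventing the formation of finer and finer microstructure. *Arch. Rational Mech. Anal.* 133 (1996) 199–247.

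[9] S. Park and R. L. Pego, Convergence and nonconvergence in a nonlocal gradient flow. *J. London Math. Soc.* (2025).

[10] L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders, Philadelphia (1969).
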